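# The Co-Production of (In)Authenticity with General Investigators

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that commits to a policy for posting prosocial messages must anticipate that outsiders will check them. Desai and Liu (2025) solve this problem for one investigator who issues a pass/fail verdict. Keeping their two sender types and their Bayesian receiver, we extend the solution to any imperfect investigator. We obtain it in closed form for a panel of $n$ conditionally i.i.d. pass/fail investigators. Their main result is the case $n=1$.

We then ask whether large conditionally i.i.d. panels drive out inauthentic messages. Under a moment condition on the likelihood ratio, we identify an explicit index. Inauthenticity vanishes exponentially when the index is negative and stays bounded away from zero when it is positive. This holds with one prosocial message or with many. For pass/fail investigators the index is always positive.

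Finally, in the one-message model, we let the investigator commit to a rule for reporting their findings, and we characterize all attainable outcomes. When the sender breaks ties toward authenticity, a single rule minimizes inauthenticity, minimizes profit, and maximizes the receiver's utility. Under this rule the receiver supports the message whatever the report says.

## 1 Introduction

Firms routinely answer public events with statements of support for a cause. Such statements cost little, and a consumer can seldom tell whether the firm has earned the right to make them. Consumers therefore lean on journalists, rating agencies, community notes and automated checkers. These sources are numerous. Many report scores instead of verdicts, and they choose how much of their evidence to publish.

Desai and Liu (2025), henceforth DL, model this setting with one investigator who passes a well-aligned firm with probability $p$ and a poorly aligned firm with probability $q$. Their main result (their Proposition 2) describes the firm's policy when support is not automatic. If $p$ is at most a threshold $\bar p$, the firm chooses *self-sufficiency*: it lies rarely enough to be supported even after a failed check. If $p>\bar p$ and the prior is low, it chooses *complementarity*: it lies more often and relies on passing. At higher priors it returns to self-sufficiency.

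Better checking can thus produce more inauthenticity. A model with one binary signal cannot tell us whether this effect disappears as evidence accumulates, or how far a different way of reporting could undo it. This paper addresses both questions.

### 1.1 Overview of Model and Results

We keep DL's two types, payoffs, commitment assumption and Bayesian receiver. The investigator's signal may have any distributions that do not always reveal the type.

We first extend DL's three regimes to every such investigator (Proposition 1). We then solve the game in closed form for $n$ conditionally i.i.d. pass/fail investigators with $0<q<p<1$ (Proposition 2). The sender targets a *quorum* of passes, and self-sufficiency and complementarity are the two quorums available when $n=1$. Whatever the prior, a large enough panel leads the bad type to post with probability above $q(1-p)/(p(1-q))$.

Proposition 3 treats large conditionally i.i.d. panels with general signals, under a moment condition. It gives the exact exponential rate of the probability of an inauthentic message. The rate is $\min\{\sigma,0\}$ for an explicit index $\sigma$ that does not depend on the prior. If $\sigma<0$, the sender's communication becomes fully revealing. If $\sigma>0$ and the log-likelihood ratio is non-lattice, it becomes completely uninformative. Both limits hold whether the sender has one prosocial message or many.

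Propositions 4 and 5 return to one message and let the investigator commit to a garbling of their findings. We characterize the attainable outcomes and give the least informative report that produces each. The receiver's best outcome is unique and is always self-sufficient. It is also the most authentic outcome, and it minimizes the sender's profit.

### 1.2 Relationship with the Literature

The closest work is DL, from whom we take the model and the names of the regimes. They build on Kamenica and Gentzkow (2011), whose concavification argument underlies our Lemma 1 and Proposition 2(iii). Lemma 1 and Proposition 1 are elementary, and our main contribution lies in Propositions 2–5.

Several papers study persuasion of a receiver who has outside information. Kolotilin (2018) gives optimality conditions through linear programming and shows that more precise private information can hurt the receiver. Guo and Shmaya (2019) derive the interval structure of optimal disclosure. Bizzotto et al. (2020) show that a certifier's access to better tests can reduce disclosure. Vurankaya and Topcu (2026) study a sender who must learn the outside signal. The possibility that outside information backfires is therefore known. To our knowledge, the large-panel rate and the index that governs it are new. Our tool is the large-deviation theorem of Bahadur and Ranga Rao (1960) and Petrov (1965). Moscarini and Smith (2002) used such estimates to value repeated experiments for a single decision maker.

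Section 4 relates to work on lie detection (Ederer and Min, 2022) and on receiver-designed tests in disclosure games (Lichtig and Mass, 2024). The idea of a Pareto-type distribution that leaves the opponent indifferent comes from monopoly pricing (Bergemann et al., 2015; Roesler and Szentes, 2017). Outside information that disciplines a sender without being used also appears in Matysková and Montes (2023). We add a description of all outcomes that a given investigative technology can support in DL's game.

Section 2 sets out the model. Section 3 analyzes exogenous investigators, Section 4 studies reporting rules, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model

### 2.1 Sender and Reactive Messages

The sender's fit with a cause is $\theta\in\{0,1\}$, and $\rho_0\in(0,1)$ is the probability of the good type, $\theta=1$. The sender earns $1$ if supported and $0$ otherwise. Silence earns no support.

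In the *one-message model*, which is DL's, the good and bad types post a prosocial message with probabilities $r_G$ and $r_B$. We call $r_B$ the level of *inauthenticity*.

In the *many-message model*, the sender may use any finite set of prosocial messages, with probabilities $r_G(m)$ and $r_B(m)$. A message used only by the bad type is never supported, and we count it as silence. We set $r_G=\sum_m r_G(m)$ and $r_B=\sum_m r_B(m)$.

### 2.2 Receiver

After a message, the receiver chooses whether to support it, $a\in\{0,1\}$, and obtains $va-(a-\theta)^2$. Here $v\in[0,1)$ is the self-signaling incentive. After silence the receiver obtains $0$. An indifferent receiver supports. We write

$$\gamma=\frac{1-v}{2},\qquad \tau=\frac{1+v}{2},\qquad \kappa=\frac{\tau}{\gamma},\qquad b=\frac{1-\rho_0}{\kappa\rho_0}.$$

Thus $\gamma+\tau=1$ and $1+\kappa=1/\gamma$. The number $b$ measures initial skepticism: $b\ge \ell$ if and only if $\rho_0\le 1/(1+\kappa\ell)$.

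### 2.3 Investigator

After any message, the investigator produces a signal in a standard Borel space. Its law is $P$ if $\theta=1$ and $Q$ if $\theta=0$. Throughout, the investigator is *imperfect*, meaning that $P$ and $Q$ are not mutually singular. Let $L\in[0,\infty]$ be the likelihood ratio of $P$ to $Q$, and put

$$A(\ell)=P(L\ge \ell),\qquad B(\ell)=Q(L\ge\ell).$$

A *panel of size $n$* produces $n$ signals that are i.i.d. given $\theta$. It is itself an investigator.

### 2.4 Game Structure

The sender publicly commits to a strategy and then learns $\theta$. The message and the signal are drawn, and the receiver updates by Bayes' rule and acts. In the one-message model, $r_B^*$ denotes the smallest optimal $r_B$, which matches DL's treatment of ties.

## 3 Analysis

### 3.1 Receiver's Strategy

The receiver supports when the posterior probability of the good type is at least $\gamma$. After message $m$, this happens exactly when $L$ reaches the *cutoff*

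$$\ell_m=b\,\frac{r_B(m)}{r_G(m)}.$$

Message $m$ therefore contributes $\rho_0r_G(m)V(\ell_m)$ to expected profit, where

$$V(\ell)=A(\ell)+\kappa\,\ell B(\ell). \tag{1}$$

**Lemma 1.** *In both models an optimal strategy exists, and every optimal strategy has $r_G=1$.*

*(i) With one message, the sender maximizes $V(\ell)$ over $[0,b]$, and $r_B=\ell/b$.*

*(ii) With many messages, the sender maximizes $\mathbb E V(\ell)$ over finitely supported random cutoffs with $\mathbb E\ell\le b$, and $r_B=\mathbb E\ell/b$.*

*(iii) $V$ has a global maximizer on $[0,\infty)$. An optimal many-message strategy uses only global maximizers if it has $r_B<1$, or if some global maximizer lies in $[0,b]$.*

### 3.2 Sender's Strategy

Let $\ell_0$ be the essential infimum of $L$ under $Q$, which represents the most damaging evidence. Define

$$\hat\ell=\inf\{\ell>\ell_0:\ V(\ell)>1+\kappa\ell_0\},\qquad \inf\emptyset=\infty.$$

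**Proposition 1 (Three Regimes).** *Consider the one-message model with any imperfect investigator.*

*(i) Automatic affirmation. If $b\le\ell_0$, then $r_B^*=1$ and the message is always supported.*

*(ii) Self-sufficiency. If $\ell_0<b\le\hat\ell$, then $r_B^*=\ell_0/b$ and the message is always supported.*

*(iii) Complementarity. If $b>\hat\ell$, then $r_B^*>\ell_0/b$ and support depends on the signal.*

*If $\ell_0=0$, case (iii) holds at every prior.*

DL's "internal focus" is the case $\hat\ell=\infty$. The last statement shows that self-sufficiency needs a bound on how damaging the evidence can be. It never arises with a Gaussian score whose mean depends on the type.

Now take a panel of $n$ pass/fail investigators with $0<q<p<1$, and let $X$ be the number of passes. Put

$$R=\frac{p(1-q)}{q(1-p)},\qquad \ell_k=\Big(\frac{1-p}{1-q}\Big)^nR^k,\qquad M_k=\frac{Q(X>k)}{Q(X=k)},$$

so that $L=\ell_X$. Define

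$$k^*=\min\{k:\ \tau(R-1)M_k\le1\},\qquad \hat\ell_k=\ell_k\Big(1+\frac1{\tau M_k}\Big)\quad(k<n).$$

We say that the *quorum* is $k$ if the receiver supports exactly when $X\ge k$.

**Proposition 2 (Pass/Fail Panels).** *Suppose $b>\ell_0$.*

*(i) If $b\ge\ell_{k^*}$, the one-message sender chooses $r_B^*=\ell_{k^*}/b$, and the quorum is $k^*$.*

*(ii) If $\ell_j\le b<\ell_{j+1}$ with $j<k^*$, then $\hat\ell_j\in(\ell_j,\ell_{j+1})$. For $b\le\hat\ell_j$, the one-message sender chooses $r_B^*=\ell_j/b$, with quorum $j$. For $b>\hat\ell_j$, they choose $r_B^*=1$, with quorum $j+1$.*

*(iii) With many messages, the strategy in (i) remains optimal. In case (ii), it is optimal to use the cutoffs $\ell_j$ and $\ell_{j+1}$ with mean $b$.*

*(iv) Define $\xi\in(0,1)$ by*
$$\frac{\xi}{1-\xi}=\tau\frac{p}{1-p}+\gamma\frac{q}{1-q}.$$
*Fix $p,q,v,\rho_0$ and let $n\to\infty$. Then $k^*=n\xi+O(1)$. For all large $n$, every optimal strategy has $r_B>1/R$ in the one-message model and $r_B=1$ in the many-message model.*

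When $n=1$ we have $M_0=q/(1-q)$. Substitution gives

$$k^*=0\iff p\le\frac{2-(1-v)q}{3-2q+v},\qquad \frac1{1+\kappa\hat\ell_0}=\frac{(1-q)q(1-v)}{(p-q)q(1-v)+2(1-p)}.$$

These are DL's thresholds $\bar p$ and $\hat\rho$, so parts (i) and (ii) reduce to their Proposition 2.

Part (iv) shows that internal focus disappears in every sufficiently large pass/fail panel. The bound $1/R$ depends on neither the prior nor $n$. Without any investigator, inauthenticity is $\min\{1,1/b\}$. Hence, whenever $b>R$, a large panel produces more inauthentic messages than no checking at all.

### 3.3 Large Panels with General Signals

Let $(P,Q)$ now describe one member of the panel. Call the member *regular* if $P\ne Q$, the two laws are mutually absolutely continuous, and

$$K(t)=\log \mathbb E_Q[L^t]$$

is finite on an open interval containing $[0,1]$. Every informative signal with finitely many values and common support is regular, as are Gaussian scores with a common variance and different means.

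If $\log L$ is concentrated on some lattice $y_0+h\mathbb Z$, let $h>0$ be the largest such span. Otherwise let $h=0$. Define the *inauthenticity index* $\sigma$ by

$$\sigma=K'(t_h),\qquad t_h=\begin{cases}\tau,&h=0,\\ h^{-1}\log(\gamma+\tau e^h),&h>0.\end{cases} \tag{2}$$

**Proposition 3 (Large Panels).** *Fix a regular panel member, $v$ and $\rho_0$. In either model, take any optimal strategy against each panel size $n$, and let $r_{B,n}$ be its inauthenticity. Then*

$$\lim_{n\to\infty}\frac1n\log r_{B,n}=\min\{\sigma,0\}.$$

*If $\sigma>0$, the following also hold.*

*(i) With many messages, $r_{B,n}=1$ for all large $n$.*

*(ii) With one message and $h>0$, $r_{B,n}>e^{-h}$ for all large $n$.*

*(iii) If $h=0$, then in either model the total variation distance between the two types' message distributions, silence included, tends to $0$. In particular, $r_{B,n}\to1$.*

The intuition is simplest for $h=0$. Relative to full authenticity, the sender gains when a bad type slips through and loses when a good type is rejected. Suppose $B$ falls with elasticity $t$ near the cutoff. The gain and the loss then stand in the ratio $\kappa$ to $t/(1-t)$, so lying pays when $t<\tau$. Both amounts grow with the cutoff, as does $t$. The sender therefore pushes the cutoff to about $e^{nK'(\tau)}$, unless $r_B$ reaches one first. On a lattice the sender can also collect the atom at the cutoff, which raises the critical elasticity from $\tau$ to $t_h$.

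Both signs occur. For a Gaussian score, $K(t)$ is a positive multiple of $t(t-1)$, so $\sigma>0$ whenever $v>0$. For the other sign, let each investigator observe the time until the firm's first violation of the cause. Suppose this time is exponential, with rate $1$ for the bad type and rate $\lambda<1$ for the good type. Then

$$\sigma=\log\lambda+\frac{1-\lambda}{\gamma+\tau\lambda}.$$

With $\lambda=0.1$, the sign changes at $v\approx0.354$. A large panel yields full authenticity in the limit below this value, and uninformative messages above it. If each investigator reports only whether the time exceeded a fixed deadline, Proposition 2(iv) applies and inauthenticity persists for every $v$.

## 4 Investigator with a Reporting Rule

The last example shows that the form of the report matters. We return to the one-message model and treat an imperfect investigator as a *technology*. Before the sender moves, the investigator publicly commits to a *reporting rule*, which is any garbling of the technology. The receiver sees the report instead of the underlying signal.

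An *outcome* is a triple $o=(\ell,\alpha,\beta)\in[0,b]\times[0,1]^2$. It is *attainable* if, under some reporting rule, $\ell$ is an optimal cutoff, $A(\ell)=\alpha$ and $B(\ell)=\beta$. Thus $\alpha$ and $\beta$ are the probabilities that authentic and inauthentic messages are supported. Put

$$w=\alpha+\kappa\ell\beta,\qquad z=\frac{w-1}{\kappa}.$$

Inauthenticity is $\ell/b$, profit is $\rho_0w$, and the receiver's expected utility is $\rho_0[(1+v)(\alpha-\ell\beta)-1]$. When $z>0$, the triple $(z,1,1)$ is the outcome with the same profit in which every message is supported. Since $\alpha,\beta\le1$,

$$z\le\ell\beta\le\ell. \tag{3}$$

We summarize an investigator by the *evidence curve*

$$C(x)=\sup_E\,[P(E)-xQ(E)]=A(x)-xB(x),\qquad x\ge0,$$

and write $\bar C$ for the curve of the technology. For an outcome with $\ell\beta>0$, define

$$T_o(x)=\max_{\ell\le u\le b}\Big\{w-(x+\kappa u)\,\beta\,(\ell/u)^{\tau}\Big\},\qquad H_z=T_{(z,1,1)}. \tag{4}$$

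**Proposition 4 (Attainable Outcomes).** *In the one-message model with any imperfect technology, $o=(\ell,\alpha,\beta)$ is attainable if and only if*

$$z>0,\qquad \ell\beta\le\alpha,\qquad \beta\le(z/\ell)^\tau,\qquad \max\{H_z,T_o\}\le\bar C.$$

*In that case, the report with evidence curve $\max\{0,H_z,T_o\}$ attains $o$. It is a garbling of every other report that does so.*

The first three conditions do not involve the technology. The last says that it holds enough evidence to make all other levels of inauthenticity unprofitable.

**Proposition 5 (The Most Authentic Reporting Rule).** *In the setting of Proposition 4, the number*
$$z^*=\min\{z\in(0,b]:H_z\le\bar C\}$$
*exists and is at most $1$.*

*(i) Under the report with curve $\max\{0,H_{z^*}\}$, we have $r_B^*=z^*/b$, and the message is always supported.*

*(ii) Among attainable outcomes, $(z^*,1,1)$ uniquely minimizes inauthenticity and uniquely maximizes the receiver's utility. It also minimizes profit, the probability that a bad type is supported, and the probability that a good type is not.*

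*(iii) For each $z\in(z^*,\min\{1,b\}]$, some reporting rule attains $(z,1,1)$ with $z$ as the only optimal cutoff.*

*(iv) For one pass/fail investigator with $0<q<p<1$ and $b>\ell_0$, put $\bar u=\min\{b,p/q\}$. Then $z^*$ is the least $z\ge(1-p)/(1-q)$ satisfying*
$$1+\kappa z\le(p/q+\kappa\bar u)(z/\bar u)^\tau.$$

Under the rule in (i), the report's likelihood ratio has the Pareto tail $B(x)=(z^*/x)^\tau$ from $z^*$ up to a truncation point. Within this range, the gain from more frequent messages is exactly offset by lost support. The report deters the sender although it never changes the receiver's equilibrium action. Part (iii) shows that the sender's indifference can be removed at an arbitrarily small loss.

For an example, take $p=0.9$, $q=0.1$, $v=0$ and $\rho_0=0.1$, so that $b=9$. If the verdict is published as it stands, DL's result gives $r_B^*=1$. Part (iv) gives $z^*=1/9$. The same evidence, reported differently, lowers inauthenticity from $1$ to $1/81$.

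## 5 Summary and Conclusions

**External Investigation.** DL found that checking can encourage inauthentic messages. With pass/fail investigators, inauthenticity persists however large the panel becomes. With other regular signals, it persists if the index (2) is positive and vanishes if the index is negative. In the one-message model, the receiver's preferred reporting rule removes complementarity for every imperfect technology.

**Self-Signaling.** The index is strictly increasing in $v$. A small rise in self-signaling can therefore move the large-panel limit from full revelation to none.

**Limitations and Future Research.** We have kept two types and have not treated DL's extension to confirmation bias. When $\sigma=0$, we determine only the exponential rate of $r_{B,n}$. The large-panel results concern how often inauthentic messages are sent. The chance that one is supported tends to zero, so these results rely on DL's assumption that messages and exposure are costless. The design of reporting rules against a many-message sender is not addressed here.

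## Appendix: Proofs

Since $dP=L\,dQ$ on $\{L<\infty\}$ and $Q(L=\infty)=0$, every investigator satisfies

$$\ell B(\ell)\le P(\ell\le L<\infty)\le A(\ell), \tag{5}$$

$$1-A(\ell)=\mathbb E_Q[L;\,L<\ell]=\int_0^\ell B(x)\,dx-\ell B(\ell). \tag{6}$$

### Proof of Lemma 1

The strategy $r_G=1$, $r_B=0$ earns $\rho_0>0$, so we may ignore strategies that earn zero. Suppose $r_G<1$. With one message, positive profit and (5) imply $A(\ell)>0$. Raising $r_G$ to $1$ at fixed $r_B$ then weakly lowers the cutoff and strictly raises profit. With many messages, replacing the good type's silence by a new message strictly raises profit.

So we may take $r_G=1$. Give cutoff $\ell_m$ probability $r_G(m)$. Then profit is $\rho_0\mathbb EV(\ell)$ and $r_B=\mathbb E\ell/b$. Conversely, any finitely supported law with mean at most $b$ defines a strategy through $r_B(m)=r_G(m)\ell_m/b$. This gives (i) and (ii).

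The functions $A$ and $B$ are nonincreasing and left-continuous. Hence $V$ is left-continuous and upper semicontinuous, and the one-message problem has a solution. By (5), $\limsup_{\ell\to\infty}V(\ell)\le1=V(0)$, so $V$ has a global maximizer $\ell^\circ$.

With many messages, cutoffs above $\ell^\circ$ can be replaced by $\ell^\circ$ without loss. The set $\{(\ell,y):0\le\ell\le\ell^\circ,\ 0\le y\le V(\ell)\}$ is compact, and so is its convex hull. This gives existence.

If $\mathbb E\ell<b$ and a cutoff in use is not a global maximizer, moving a little probability from it to $\ell^\circ$ is feasible and profitable. If a global maximizer is feasible, the optimal value is $\max V$, so only global maximizers are used. ∎

### Proof of Proposition 1

On $[0,\ell_0]$ we have $A=B=1$ and $V(\ell)=1+\kappa\ell$. This proves (i).

If $\ell_0<b\le\hat\ell$, the definition of $\hat\ell$ and left-continuity give $V\le V(\ell_0)$ on $(\ell_0,b]$. This proves (ii).

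If $b>\hat\ell$, some feasible cutoff beats $\ell_0$, so every optimal cutoff $\ell$ exceeds $\ell_0$. Then $B(\ell)<1$, and $A(\ell)>0$ by (5). This proves (iii).

Finally, an imperfect investigator has $Q(L>0)>0$. By (6),

$$V(\ell)-1\ge\ell\,[\kappa B(\ell)-Q(0<L<\ell)]>0\quad\text{for all small }\ell>0. \tag{7}$$

Hence $\ell_0=0$ implies $\hat\ell=0$. ∎

### Proof of Proposition 2

Write $Q_k=Q(X=k)$. The ratio $Q_{k+1}/Q_k=\frac{(n-k)q}{(k+1)(1-q)}$ decreases in $k$. Hence $M_k=\sum_{i\ge1}Q_{k+i}/Q_k$ decreases in $k$, with $M_n=0$.

Since $P(X=k)=\ell_kQ_k$, for $k<n$ and $\ell\in(\ell_k,\ell_{k+1}]$ we have

$$V(\ell)-V(\ell_k)=\kappa(\ell-\ell_k)Q(X>k)-\frac{\ell_kQ_k}{\gamma}=\kappa\,Q(X>k)\,(\ell-\hat\ell_k). \tag{8}$$

Also $V=0$ above $\ell_n$.

*Parts (i) and (ii).* The inequality $\hat\ell_k<\ell_{k+1}$ is equivalent to $\tau(R-1)M_k>1$, that is, to $k<k^*$. Thus $V(\ell_k)$ strictly increases up to $k^*$ and weakly decreases afterwards. Moreover, $V$ strictly increases on $[0,\ell_0]$ and on each $(\ell_k,\ell_{k+1}]$. So $\ell_{k^*}$ is the least global maximizer, which gives (i). In case (ii), only $\ell_j$ and $b$ can be optimal, and (8) compares them.

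*Part (iii).* Let $\bar V$ interpolate $V$ linearly at $0,\ell_0,\dots,\ell_{k^*}$ and be constant afterwards. Its first slope is $\kappa$. For $k<k^*$, its slope on $[\ell_k,\ell_{k+1}]$ is

$$\kappa\,Q(X>k)\Big(1-\frac1{\tau(R-1)M_k}\Big).$$

These slopes lie in $(0,\kappa)$ and decrease in $k$, so $\bar V$ is concave and nondecreasing. On $(\ell_k,\ell_{k+1}]$ with $k<k^*$, $V$ is steeper than $\bar V$ and meets it at the right endpoint. It follows that $V\le\bar V$ everywhere. Jensen's inequality gives $\mathbb EV(\ell)\le\bar V(b)$ for every feasible strategy, and the stated strategies attain this bound.

*Part (iv).* Let $\mu=1/(\tau(R-1))$, so that $k^*=\min\{k:M_k\le\mu\}$ and $\xi=q(1+\mu)/(q+\mu)$. For $k<n$, put $e_k=\mathbb E_Q[X-k\mid X>k]$. Then

$$0<e_k=\frac{\sum_{i>k}Q_i(1+M_i)}{Q(X>k)}\le1+M_k.$$

Summing the identity $(i-nq)Q_i=(n-i+1)qQ_{i-1}-(n-i)qQ_i$ over $i>k$ gives $M_k(k-nq+e_k)=(n-k)q$. Therefore

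$$M_k\le\mu\iff k\ge n\xi-\frac{\mu e_k}{q+\mu}.$$

Consequently $n\xi-1-\mu\le k^*\le\lceil n\xi\rceil$, where the lower bound is trivial if $k^*=n$. Hence

$$\log\ell_{k^*}=n\Big[\xi\log\frac pq-(1-\xi)\log\frac{1-q}{1-p}\Big]+O(1).$$

The bracket is positive. Indeed, $e^y/(1-e^y)$ is strictly convex for $y<0$, and $\tau\ge\frac12$, so

$$\log\frac{1-q}{1-p}=\int_{\log q}^{\log p}\frac{e^y\,dy}{1-e^y}<\frac12\Big(\frac p{1-p}+\frac q{1-q}\Big)\log\frac pq\le\frac{\xi}{1-\xi}\log\frac pq .$$

Thus $\ell_{k^*}\to\infty$, while $\ell_0\to0$, and case (ii) holds for large $n$. With one message, $r_B\ge\ell_j/b>1/R$. With many messages, all global maximizers exceed $b$, so Lemma 1(iii) forces $r_B=1$. ∎

### Proof of Proposition 3

Let $S_n$ be the panel's log-likelihood ratio, and let $A_n,B_n,V_n$ be the panel's functions. Choose $\bar t>1$ such that $K$ is finite on $[0,\bar t)$. The function $K$ is smooth and strictly convex, with $K(0)=K(1)=0$. Note also that $t_h\in(0,1)$.

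Call $y$ *admissible* if $h=0$ or $y\in ny_0+h\mathbb Z$. Let $I$ be the convex conjugate of $K$, so that $I(K'(t))=tK'(t)-K(t)$ and $I'(K'(t))=t$.

We use the theorem of Bahadur and Ranga Rao (1960) in the uniform form of Petrov (1965). For nondegenerate i.i.d. summands with such a cumulant function $K$, it states that

$$Q(S_n\ge y)=(1+o(1))\,c(t)\,n^{-1/2}e^{-nI(y/n)}, \tag{9}$$

uniformly over admissible $y=nK'(t)$ with $t$ in a compact subset of $(0,\bar t)$. Here $c(t)\sqrt{2\pi K''(t)}$ equals $1/t$ if $h=0$, and $h/(1-e^{-th})$ if $h>0$.

*Step 1: the sign of the gain.* By (6), whenever $B_n(\ell)>0$,

$$V_n(\ell)-1=\ell B_n(\ell)\Big[\frac1\gamma-\int_0^1\frac{B_n(u\ell)}{B_n(\ell)}\,du\Big]. \tag{10}$$

Let $d(u)=\log(1/u)$ if $h=0$, and $d(u)=h\lfloor h^{-1}\log(1/u)\rfloor$ otherwise. For admissible $y$ we have $B_n(ue^y)=Q(S_n\ge y-d(u))$, and $y-d(u)$ is admissible. So if $y_n$ is admissible and $y_n/n\to K'(t)$ with $t\in(0,\bar t)$, then (9) gives

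$$B_n(ue^{y_n})/B_n(e^{y_n})\to e^{t\,d(u)}\qquad(0<u<1). \tag{11}$$

Put $J(t)=\int_0^1e^{t\,d(u)}du$. It is infinite for $t\ge1$. For $t<1$,

$$J(t)=\frac1{1-t}\quad(h=0),\qquad J(t)=\frac{e^h-1}{e^h-e^{th}}\quad(h>0).$$

In both cases $J$ is strictly increasing on $(0,1)$, and $J(t_h)=1/\gamma$.

*Step 2: high cutoffs lose.* Fix $t_1\in(t_h,1)$. We claim that for large $n$,

$$V_n(e^y)<1\quad\text{for all }y\ge nK'(t_1). \tag{12}$$

Suppose (12) fails at points $y_n$ along a subsequence. Rounding $y_n$ up to an admissible value leaves $A_n$ and $B_n$ unchanged and cannot lower $V_n$. So we may take $y_n$ admissible.

Fix $t_2\in(1,\bar t)$. If $y_n\ge nK'(t_2)$ infinitely often, then along those $n$, (5) gives $V_n(e^{y_n})\le P(S_n\ge y_n)/\gamma$. This tends to $0$ by the law of large numbers, because $\mathbb E_P\log L=K'(1)<K'(t_2)$.

Otherwise, along a further subsequence, $y_n/n\to K'(t)$ with $t\in[t_1,t_2]$. By (11) and Fatou's lemma, the bracket in (10) has upper limit at most $1/\gamma-J(t)<0$. Both cases contradict $V_n(e^{y_n})\ge1$.

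*Step 3: the size of the gain.* Fix $t\in(0,t_h)$ and put $\varepsilon_n=n^{-1/2}e^{nK(t)}$. Under the tilted law $dQ_t=L^te^{-K(t)}dQ$, the summands have positive variance and a finite third moment. By the Berry–Esseen theorem, $S_n$ then falls in any unit interval with probability $O(n^{-1/2})$, uniformly in the interval. Summing over unit intervals gives a constant $c_1$ such that, for all $y$ and $n$,

$$B_n(e^y)=e^{nK(t)-ty}\,\mathbb E_{Q_t}\big[e^{-t(S_n-y)};\,S_n\ge y\big]\le c_1\varepsilon_ne^{-ty}. \tag{13}$$

Since $A_n\le1$,

$$V_n(\ell)-1\le\kappa c_1\varepsilon_n\ell^{1-t}\qquad(\ell\ge0). \tag{14}$$

Now let $y_n=nK'(t)+O(1)$ be admissible. Then $nI(y_n/n)=ty_n-nK(t)+o(1)$, so (9) gives $B_n(e^{y_n})\sim c(t)\varepsilon_ne^{-ty_n}$. With (13), this bounds the ratio in (11) by a constant times $u^{-t}$, which is integrable. Dominated convergence in (10) yields

$$V_n(e^{y_n})-1=(D+o(1))\,\varepsilon_ne^{(1-t)y_n},\qquad D=c(t)\Big(\frac1\gamma-J(t)\Big)>0. \tag{15}$$

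By (14) and (15), for large $n$,

$$V_n(\ell)\ge V_n(e^{y_n})\ \Longrightarrow\ \log\ell\ge nK'(t)-O(1). \tag{16}$$

A global maximizer has $V_n\ge V_n(0)=1$. Let $t\uparrow t_h$ in (16) and $t_1\downarrow t_h$ in (12). We conclude that, uniformly over global maximizers $\ell$ of $V_n$,

$$\log\ell=n\sigma+o(n). \tag{17}$$

*Step 4: the case $\sigma\le0$.* If $\sigma<0$, all global maximizers are eventually below $b$. In both models only they are used, and (17) gives the rate.

Let $\sigma=0$. With many messages, Lemma 1(iii) shows that either $r_{B,n}=1$ or only global maximizers are used, so the rate is $0$. With one message, $K'(t)<0$ for $t<t_h$, so the cutoff $e^{y_n}$ in (16) is eventually feasible. Hence $\liminf n^{-1}\log r_{B,n}\ge K'(t)$. Let $t\uparrow t_h$ and use $r_{B,n}\le1$.

*Step 5: the case $\sigma>0$.* It suffices to prove (i)–(iii), since they imply that the rate is $0$. By (17), all global maximizers eventually exceed $b$, and Lemma 1(iii) gives (i).

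Let $t^*\in(0,t_h)$ solve $K'(t^*)=0$. Apply Step 3 at $t^*$, and set $\eta=1-t^*$ and $g_n=(V_n-1)/(D\varepsilon_n)$. By (14), $g_n(\ell)\le c_2\ell^\eta$ for all $\ell\ge0$ and some constant $c_2$. Since (15) holds along every bounded admissible sequence, $g_n(e^y)-e^{\eta y}\to0$ uniformly over admissible $y$ in bounded sets.

For (ii), let $y_n$ be the largest admissible number not exceeding $\log b$. Since $V_n$ is nondecreasing on each lattice interval $(e^{y-h},e^y]$, the two properties of $g_n$ give

$$\sup_{\ell\le e^{y_n-h}}g_n(\ell)\le e^{\eta(y_n-h)}+o(1)<g_n(e^{y_n})$$

for large $n$. On $(e^{y_n-h},e^{y_n}]$, $V_n$ is strictly increasing because $B_n(e^{y_n})>0$. Every optimal cutoff is therefore at least $e^{y_n}>be^{-h}$.

For (iii), fix $\delta>0$. Outside a compact subset of $(0,\infty)$ we have $c_2\ell^\eta\le\delta(1+\ell)$. So for large $n$, $g_n(\ell)\le\ell^\eta+\delta(1+\ell)$ for all $\ell\ge0$. The optimal, possibly random, cutoff satisfies $\mathbb E\ell\le b$ and $\mathbb Eg_n(\ell)\ge g_n(b)\to b^\eta$. As $\delta$ is arbitrary, $\liminf\mathbb E\ell^\eta\ge b^\eta$.

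The function $\psi(\ell)=b^\eta+\eta b^{\eta-1}(\ell-b)-\ell^\eta$ is convex, nonnegative, and zero only at $b$. Since $\mathbb E\psi(\ell)\le b^\eta-\mathbb E\ell^\eta$, we get $\mathbb E\psi(\ell)\to0$, and so $\ell\to b$ in probability. The total variation distance is

$$\sum_m\big(r_G(m)-r_B(m)\big)^+=\mathbb E(1-\ell/b)^+\to0.$$

It is at least $1-r_{B,n}$, because only the bad type is ever silent. ∎

### Proof of Proposition 4

By (6), $C(x)=1-\int_0^xB$. Writing $C'_-$ for the left derivative, we have for $x>0$

$$B(x)=-C'_-(x),\qquad V(x)=C(x)-\frac x\gamma\,C'_-(x). \tag{18}$$

Evidence curves are exactly the convex nonincreasing functions with $C(0)=1$ and $C(x)\ge(1-x)^+$. Necessity is immediate from the definition. Given such a function, let $Q$ on $[0,\infty)$ have tail $Q([x,\infty))=-C'_-(x)$ for $x>0$. Let $P(ds)=s\,Q(ds)$, plus an atom of mass $C(\infty)$ at $\infty$. Then $L(s)=s$, and the curve is $C$.

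We also use Blackwell's (1953) theorem for two states. One experiment is a garbling of another if and only if it is weakly worse in every two-action problem. In our notation, this means that its evidence curve is pointwise weakly lower.

The derivative of $(x+\kappa u)u^{-\tau}$ in $u$ is $\tau u^{-\tau-1}(u-x)$. So the maximizer in (4) is the point of $[\ell,b]$ nearest to $x$, and

$$T_o(x)=\begin{cases}\alpha-\beta x,&x\le\ell,\\ w-\gamma^{-1}\beta\ell^\tau x^\gamma,&\ell\le x\le b,\\ w-\gamma^{-1}\beta\ell^\tau b^\gamma(\tau+\gamma x/b),&x\ge b.\end{cases} \tag{19}$$

This function is convex, decreasing and continuously differentiable.

*Claim.* Let an investigator satisfy $V\le w$ on $(0,b]$. Let $o=(\ell,\alpha,\beta)$ satisfy $\ell\beta>0$, $\alpha+\kappa\ell\beta=w$, and $C(x)\ge\alpha-\beta x$ for all $x$. Then $C\ge T_o$.

For $x\le\ell$ this is assumed. Put $g=w-C$, which is concave and Lipschitz. By (18), $xg'_-(x)\le\gamma g(x)$ on $(0,b]$, so $g(x)x^{-\gamma}$ is nonincreasing there. Since $g(\ell)\le\ell\beta/\gamma$, we get $g(x)\le\gamma^{-1}\beta\ell^\tau x^\gamma$ on $[\ell,b]$. For $x>b$, concavity gives

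$$g(x)\le g(b)+g'_-(b)(x-b)\le g(b)(\tau+\gamma x/b).$$

Comparison with (19) proves the claim.

*Necessity.* Let a report with curve $C\le\bar C$ attain $o$. A garbling of an imperfect investigator is imperfect, so (7) gives $w>1$, that is, $z>0$. By (5), $\ell\beta\le\alpha$.

We have $C(x)\ge\alpha-\beta x$, from the event $\{L\ge\ell\}$, and $C(x)\ge1-x$. Applying the claim to $o$ and to $(z,1,1)$ gives

$$\max\{0,H_z,T_o\}\le C\le\bar C. \tag{20}$$

By (3), $z\le\ell\le b$. The inequality $H_z(\ell)\le C(\ell)=w-\ell\beta/\gamma$ therefore reads $\beta\le(z/\ell)^\tau$.

*Sufficiency.* Assume the four conditions and let $C=\max\{0,H_z,T_o\}$. This function is convex and nonincreasing, with $C(0)=1$ and $(1-x)^+\le C(x)\le\bar C(x)$. It is therefore the curve of a reporting rule.

By (19), each $F\in\{0,H_z,T_o\}$ satisfies $F(x)-xF'(x)/\gamma\le w$ on $(0,b]$. At any $x>0$, $C'_-(x)$ is the smallest derivative among the functions attaining the maximum. Hence (18) gives $V\le w$ on $(0,b]$. Also $V(0)=1<w$.

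The second and third conditions say that $T_o$ attains the maximum at $\ell$. Thus $C(\ell)=\alpha-\ell\beta$ and $B(\ell)\ge\beta$, so

$$w\ge V(\ell)=\alpha-\ell\beta+\ell B(\ell)/\gamma\ge w.$$

It follows that $\ell$ is optimal, $B(\ell)=\beta$ and $A(\ell)=\alpha$. The final assertion follows from (20) and Blackwell's theorem. ∎

### Proof of Proposition 5

By (19),

$$T_o(x)=\alpha-\beta\int_0^x\min\Big\{1,\Big(\frac{\ell}{\min\{u,b\}}\Big)^{\tau}\Big\}\,du. \tag{21}$$

So $H_z(x)$ is continuous and nonincreasing in $z$, and tends to $1$ as $z\downarrow0$. An imperfect technology has $\bar C(x)<1$ for some $x$. At $z=\min\{1,b\}$ we have $H_z(x)\le(1-x)^+\le\bar C(x)$. Hence $z^*$ exists and lies in $(0,\min\{1,b\}]$.

*Parts (i) and (ii).* The outcome $(z^*,1,1)$ meets the conditions of Proposition 4, so the stated report attains it. By that proposition and (3), every attainable outcome satisfies

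$$\ell\ge\ell\beta\ge z\ge z^*,\qquad\alpha\le1.$$

In particular, $z^*$ is the least optimal cutoff under the stated report, which gives (i). The same inequalities show that $(z^*,1,1)$ minimizes $\ell/b$, $w$, $\ell\beta/b$ and $1-\alpha$, and maximizes $\alpha-\ell\beta$.

It remains to prove uniqueness. If $\ell=z^*$, the inequalities force $\beta=1$ and $z=\ell$, and so $\alpha=1$. If $\alpha-\ell\beta=1-z^*$, then $\alpha=1$ and $\ell\beta=z^*$. Put $z'=\beta^{1/\tau}\ell$. By (21), $H_{z'}$ and $T_o$ both start at $1$, and $H_{z'}$ falls at least as fast. So $H_{z'}\le T_o\le\bar C$, and $z'\ge z^*=\beta\ell$. Since $\tau<1$, this forces $\beta=1$ and $\ell=z^*$.

*Part (iii).* Let $\delta=H_{z^*}(z)-(1-z)\ge0$. Define $F(x)=1-x$ for $x\le z$ and $F(x)=H_{z^*}(x)-\delta$ for $x\ge z$. Then $F$ is convex and decreasing, with $1-x\le F(x)\le H_{z^*}(x)$. So $\max\{0,F\}$ is the curve of a reporting rule. Because $z\le1$, (18) gives $A=B=1$ and $V(x)=1+\kappa x$ on $[0,z]$. It also gives $V\le1+\kappa z^*<V(z)$ on $(z,b]$.

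*Part (iv).* Here $\bar C(x)=\max\{1-x,\ p-qx,\ 0\}$, with kinks at $\ell_0<1<p/q$. Let $z\le\min\{1,b\}$. The function $H_z$ is convex and decreasing with $H_z(0)=1$, so $H_z\le\bar C$ holds if and only if it holds at both kinks. At $\ell_0<b$, (21) shows that it is equivalent to $z\ge\ell_0$. At $p/q$, the maximizer in (4) is $\bar u$, and $H_z(p/q)\le0$ is the stated inequality. ∎
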